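# A short proof of the convergence theorem for the Adaptive Projected Subgradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract** Slavakis, Yamada and Ogura proved a convergence theorem for the Adaptive Projected Subgradient Method (APSM) over the fixed point set of a strongly attracting nonexpansive mapping in a real Hilbert space. It concerns nonnegative continuous convex objectives which, from some index on, have a nonempty set $\Omega$ of common zeros in the fixed point set. This paper gives a short, self-contained proof of all four parts of the theorem under their original hypotheses. The central part is strong convergence when $\Omega$ has interior relative to a hyperplane and the relaxation parameters stay away from $0$ and $2$. It is obtained from a direct Cauchy estimate, found by testing Fejér monotonicity at a single point. The proof needs no calculus of quasi-nonexpansive mappings, no orthogonal decomposition and no subsequences.

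**Key words** Adaptive Projected Subgradient Method, Fejér Monotone Sequence, Strong Convergence, Nonexpansive Mapping.

## 1. Introduction

Adaptive filters such as the NLMS algorithm [1] and the Affine Projection Algorithm [2] move the current estimate toward a convex set built from the latest data. Each such move is a subgradient step of Polyak's type [3] for an objective that changes with time. Yamada and Ogura [4] analyzed this general scheme, the APSM, under one convex constraint. Slavakis, Yamada and Ogura [5, Theorem 7] (see also [6]) accommodated several constraints by replacing the projection onto the constraint set with a strongly attracting nonexpansive mapping. Their theorem gives conditions for monotone approximation, strong convergence and asymptotic optimality, and for a characterization of the limit.

The proof in [5] imports the firm quasi-nonexpansivity of subgradient projections, rules for relaxing and composing quasi-nonexpansive mappings (Facts 2 and 3 there), a distance estimate (Fact 1), and a convergence theorem for Fejér monotone sequences (Fact 6). It then adds two arguments by contradiction along subsequences. The later, more general analysis of Slavakis and Yamada [7] imports the same operator rules and the same convergence theorem.

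That convergence theorem, [4, Theorem 1], contains the main difficulty. Its proof, as closely followed and extended by Fink, Cavalcante and Stańczak [8, Lemma 1 and Theorem 1], has two stages. The first shows that the projections of the iterates onto the hyperplane converge; Arakcheev and Bauschke [9, Corollary 4.7] give a recent form of this stage. The second is a separate geometric argument for the normal component. In finite dimensions, Bauschke, Dao and Moursi [10, Theorem 2.8] argue instead through the connectedness of the set of cluster points, which uses compactness.

The proof below consists of three short computations.

- The estimate (1) bounds the distance between two iterates on the same side of the hyperplane, and replaces the two-stage argument. Testing Fejér monotonicity at a point of a small ball is the device behind Raik's theorem [11], [12, Proposition 5.10], and small steps are already used in [4, 10] to control crossings of the hyperplane. What appears to be new is the test point, which comes from the segment joining one iterate to the *negative* of the other.
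- The inequality (5) replaces the operator calculus. It is Polyak's computation [3], also used in [5, 7], with the term contributed by the attracting mapping retained.
- The identity (7) gives the characterization of the limit directly. It is the usual argument for the line segment principle [13, Theorem 6.1], and Fact 1 of [5] expresses the same geometry in contrapositive form.

Sections 2 and 3 contain the whole proof and rely on none of the results just cited. Section 4 applies it to the parallel projection algorithm treated in [5].

## 2. Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, $B(x,\rho)$ is the open ball with center $x$ and radius $\rho$, and $d(x,S):=\inf_{y\in S}\|x-y\|$. A *hyperplane* is a set $\Pi=\{x:\langle a,x\rangle=\beta\}$; the degenerate case $\Pi=\mathcal H$ is allowed. For $C\subset\mathcal H$, put
$$\operatorname{ri}_\Pi(C):=\{c\in\Pi : B(c,\rho)\cap\Pi\subset C\text{ for some }\rho>0\},\qquad \operatorname{int}(C):=\operatorname{ri}_{\mathcal H}(C).$$

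### 2.1 Nonexpansive mappings

Let $\eta>0$. A mapping $T:\mathcal H\to\mathcal H$ is *$\eta$-attracting nonexpansive* if it is $1$-Lipschitz, the set $\operatorname{Fix}(T):=\{z:T(z)=z\}$ is nonempty, and
$$\eta\|x-T(x)\|^2\le\|x-z\|^2-\|T(x)-z\|^2,\qquad \forall x\in\mathcal H,\ \forall z\in\operatorname{Fix}(T).$$
As is well known, $\operatorname{Fix}(T)$ is then convex. Indeed, $z$ is a fixed point if and only if $\|T(x)-z\|^2\le\|x-z\|^2$ for every $x$ (for "if", take $x=z$), and each of these inequalities is affine in $z$.

### 2.2 Subgradients

For a continuous convex $\Theta:\mathcal H\to\mathbb R$, the set $\partial\Theta(u)$ of *subgradients* at $u$ consists of all $g$ with
$$\Theta(u)\le\Theta(x)+\langle g,u-x\rangle,\qquad\forall x\in\mathcal H.$$
The convex set $\{x:\Theta(x)\le0\}$ is written $\operatorname{lev}_{\le0}(\Theta)$.

### 2.3 Fejér monotone sequences

A sequence $(u_n)_{n\ge0}$ is *Fejér monotone* with respect to $C\subset\mathcal H$ if $\|u_n-z\|$ is nonincreasing in $n$ for each $z\in C$.

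**[Proposition 1]** Let $(u_n)_{n\ge0}$ be Fejér monotone with respect to $C$, where $\operatorname{ri}_\Pi(C)\ne\emptyset$ for some hyperplane $\Pi$. If $u_n-u_{n+1}\to0$, then $(u_n)$ converges strongly. $\square$

**Proof.**
Translate so that $0\in\operatorname{ri}_\Pi(C)$. Then $\Pi=\{x:\langle a,x\rangle=0\}$, the norms $\|u_n\|$ are nonincreasing, and there is $\theta>0$ such that $\theta z\in C$ whenever $z\in\Pi$ and $\|z\|\le\|u_0\|$. Call $\{x:\langle a,x\rangle\ge0\}$ and its complement the two *sides* of $\Pi$. Fix $n\le m$, and put
$$w:=u_n-u_m,\qquad \Delta:=\|u_n\|^2-\|u_m\|^2\ge0.$$

Suppose that $u_n$ and $u_m$ lie on the same side. Then the segment from $u_n$ to $-u_m$ meets $\Pi$ at some point $z$, and $\|z\|\le\|u_0\|$. At the two ends of this segment, the linear function $2\langle\cdot,w\rangle$ equals $\|w\|^2+\Delta$ and $\|w\|^2-\Delta$. Also, the Fejér inequality $\|u_m-\theta z\|^2\le\|u_n-\theta z\|^2$ expands to $2\theta\langle z,w\rangle\le\Delta$. Hence $\|w\|^2-\Delta\le2\langle z,w\rangle\le\Delta/\theta$, and so
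$$\|u_n-u_m\|^2\le K\left(\|u_n\|^2-\|u_m\|^2\right),\qquad K:=1+1/\theta.\tag{1}$$

If $u_n$ and $u_m$ lie on different sides, choose $k$ with $n\le k<m$ such that $u_k$ is on the side of $u_n$ and $u_{k+1}$ is on the side of $u_m$. Apply (1) to the pairs $(n,k)$ and $(k+1,m)$. In either case,
$$\|u_n-u_m\|\le2\sqrt{K\Delta}+\sup_{k\ge n}\|u_k-u_{k+1}\|.$$
Since $\|u_n\|^2$ converges and the steps tend to $0$, the sequence is Cauchy. $\square$

## 3. The Convergence Theorem of the APSM

The following is Theorem 7 of [5], with the same numbering of parts and conditions.

**[Theorem 2]** (*Slavakis, Yamada and Ogura*) Let $\Theta_n:\mathcal H\to[0,\infty)$, $n\ge0$, be continuous and convex, and let $T$ be $\eta$-attracting nonexpansive. Starting from any $u_0\in\mathcal H$, choose $g_n\in\partial\Theta_n(u_n)$ and $\lambda_n\in[0,2]$, and set
$$u_{n+1}:=T(u_n-\lambda_ns_n),\qquad s_n:=\begin{cases}\dfrac{\Theta_n(u_n)}{\|g_n\|^2}\,g_n,& g_n\ne0,\\[2mm] 0,& g_n=0.\end{cases}\tag{2}$$
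Write $\Theta_n^*:=\inf_{x\in\operatorname{Fix}(T)}\Theta_n(x)$ and $\Omega_n:=\{u\in\operatorname{Fix}(T):\Theta_n(u)=\Theta_n^*\}$.

1. (*Monotone approximation*) Suppose that

   a. for some $N_0$, one has $\Theta_n^*=0$ for all $n\ge N_0$ and $\Omega:=\bigcap_{n\ge N_0}\Omega_n\ne\emptyset$;

   b. $\lambda_n\in(0,2)$ for all $n\ge N_0$.

   Then $\|u_{n+1}-z\|\le\|u_n-z\|$ for all $n\ge N_0$ and $z\in\Omega_n$.

   c. This inequality is strict whenever $u_n\notin\Omega_n$.

2. (*Strong convergence*) Suppose that 1.a holds and that

   a. for some $\varepsilon_1,\varepsilon_2>0$, one has $\lambda_n\in[\varepsilon_1,2-\varepsilon_2]$ for all $n\ge N_0$;

   b. $\operatorname{ri}_\Pi(\Omega)\ne\emptyset$ for some hyperplane $\Pi$.

   Then $(u_n)$ has a strong limit $\hat u\in\operatorname{Fix}(T)$.

3. (*Asymptotic optimality*) Suppose that 1.a and 2.a hold.

   a. If $(g_n)$ is bounded, then $\Theta_n(u_n)\to0$.

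   b. If, in addition, 2.b holds and there is a bounded sequence of subgradients $\hat g_n\in\partial\Theta_n(\hat u)$, then $\Theta_n(\hat u)\to0$.

4. (*Characterization of $\hat u$*) Suppose that 1.a and 2.a hold, that $u_n\to\hat u\in\operatorname{Fix}(T)$ and $\Theta_n(u_n)\to0$, and that

   a. there is a point $\tilde u\in\operatorname{int}(\Omega)$;

   b. for all $\varepsilon,r>0$ there is $\delta>0$ such that $\Theta_n(u_n)\ge\delta$ whenever $n\ge N_0$, $d(u_n,\operatorname{lev}_{\le0}(\Theta_n))\ge\varepsilon$ and $\|u_n-\tilde u\|\le r$.

   Then $\hat u$ lies in the strong closure of $\liminf_{n\to\infty}\Omega_n:=\bigcup_{n\ge0}\bigcap_{m\ge n}\Omega_m$. $\square$

**Proof of Theorem 2.1.**
Let $n\ge N_0$ and $z\in\Omega_n=\operatorname{Fix}(T)\cap\operatorname{lev}_{\le0}(\Theta_n)$. The subgradient inequality gives $0\le\Theta_n(u_n)\le\langle g_n,u_n-z\rangle$. Hence, whether or not $g_n=0$,
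$$\Theta_n(u_n)=\|g_n\|\,\|s_n\|,\qquad \|s_n\|^2\le\langle s_n,u_n-z\rangle.\tag{3}$$
Put $v_n:=u_n-\lambda_ns_n$, so that $u_{n+1}=T(v_n)$. Expanding $\|v_n-z\|^2$ and using (3) yields
$$\lambda_n(2-\lambda_n)\|s_n\|^2\le\|u_n-z\|^2-\|v_n-z\|^2.\tag{4}$$
Add the defining inequality of $T$ at $x=v_n$:
$$\lambda_n(2-\lambda_n)\|s_n\|^2+\eta\|v_n-u_{n+1}\|^2\le\|u_n-z\|^2-\|u_{n+1}-z\|^2.\tag{5}$$
The left side is nonnegative, which proves monotonicity. If it vanishes, then $s_n=0$ and $v_n=T(v_n)$. In that case $u_n=v_n\in\operatorname{Fix}(T)$, and $\Theta_n(u_n)=0$ by (3), so $u_n\in\Omega_n$. This proves 1.c. $\square$

**Proof of Theorem 2.2.**
Take $z\in\Omega$ in (5). The right side tends to $0$, because $(\|u_n-z\|^2)_{n\ge N_0}$ is nonincreasing. Since $\lambda_n(2-\lambda_n)\ge\varepsilon_1\varepsilon_2$, conditions 1.a and 2.a alone give
$$s_n\to0,\qquad v_n-u_{n+1}\to0.\tag{6}$$
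Thus $u_n-u_{n+1}\to0$. By 2.b and Proposition 1, applied to $(u_n)_{n\ge N_0}$ with $C=\Omega$, there is a strong limit $\hat u$. Then $v_n\to\hat u$ too, and $T(\hat u)=\lim T(v_n)=\lim u_{n+1}=\hat u$. $\square$

**Proof of Theorem 2.3.**
By (3) and (6), $\Theta_n(u_n)=\|g_n\|\,\|s_n\|\to0$. Under the further conditions of 3.b, the subgradient inequality at $\hat u$ gives, as in [5],
$$0\le\Theta_n(\hat u)\le\Theta_n(u_n)+\|\hat g_n\|\,\|\hat u-u_n\|\to0.\qquad\square$$

**Proof of Theorem 2.4.**
Use 4.b with $r>\sup_n\|u_n-\tilde u\|$. For each $\delta>0$, only finitely many $n$ satisfy $\Theta_n(u_n)\ge\delta$, so $d(u_n,\operatorname{lev}_{\le0}(\Theta_n))\to0$. Hence there are points $p_n\in\operatorname{lev}_{\le0}(\Theta_n)$, $n\ge N_0$, with $p_n\to\hat u$.

Fix $t\in(0,1)$. The point $x_t:=t\hat u+(1-t)\tilde u$ lies in the convex set $\operatorname{Fix}(T)$, and
$$x_t=t\,p_n+(1-t)\,q_n,\qquad q_n:=\tilde u+\frac{t}{1-t}(\hat u-p_n).\tag{7}$$
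Since $q_n\to\tilde u\in\operatorname{int}(\Omega)$, one has $q_n\in\Omega\subset\operatorname{lev}_{\le0}(\Theta_n)$ for all large $n$. For these $n$, convexity gives $x_t\in\operatorname{lev}_{\le0}(\Theta_n)$. Therefore $x_t\in\liminf_{n\to\infty}\Omega_n$. Finally, $x_t\to\hat u$ as $t\to1$. $\square$

**[Remark 3]** Part 3.b retains the boundedness of $(g_n)$ from 3.a, as does the proof in [5]. It would be false otherwise. Take $\mathcal H=\mathbb R$, $T$ the identity, $\lambda_n=1$, $u_0=2$ and
$$\Theta_n(u)=\max\{0,\;u,\;2^{n+3}(u-1)-4\}.$$
Then $\Omega=(-\infty,0]$, $u_n=1+2^{-n}\to1$ and $\partial\Theta_n(1)=\{1\}$, but $\Theta_n(1)=1$ for all $n$. $\square$

## 4. An Example: Parallel Projections

This section is not needed for Theorem 2. It shows that (7) also shortens the application in [5, Example 8 and Proposition 9], because condition 4.b no longer has to be verified.

**[Example 4]** Let $T$ be $\eta$-attracting nonexpansive. For each $n\ge0$, let $(S_i^{(n)})_{i\in\mathcal J_n}$ be a finite family of closed convex sets, with positive weights $\omega_i^{(n)}$ summing to $1$. Assume that some fixed point of $T$ belongs to all the sets $S_i^{(n)}$. Given $u_n$, let $p_i^{(n)}$ be its metric projection onto $S_i^{(n)}$, and put
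$$\sigma_i^{(n)}:=\|u_n-p_i^{(n)}\|,\qquad L_n:=\sum_{i\in\mathcal J_n}\omega_i^{(n)}\sigma_i^{(n)},\qquad h_n:=\sum_{i\in\mathcal J_n}\omega_i^{(n)}\bigl(u_n-p_i^{(n)}\bigr).$$
If $L_n=0$, take $\Theta_n:=0$, so that $u_{n+1}=T(u_n)$. Otherwise take
$$\Theta_n:=\frac1{L_n}\sum_{i\in\mathcal J_n}\omega_i^{(n)}\sigma_i^{(n)}\,d(\cdot,S_i^{(n)}).$$

If $p\ne u$ is the projection of $u$ onto a closed convex set $S$, then $e:=(u-p)/\|u-p\|$ is a subgradient of $d(\cdot,S)$ at $u$. Indeed, for $x\in\mathcal H$ and $y\in S$,
$$d(u,S)+\langle e,x-u\rangle=\langle e,x-p\rangle\le\langle e,x-y\rangle\le\|x-y\|.$$
So, when $L_n>0$, one may choose $g_n:=h_n/L_n$. This vector is nonzero because $\Theta_n(u_n)>0=\min\Theta_n$, and (2) becomes
$$u_{n+1}=T\left(u_n-\lambda_n\,\frac{\sum_{i\in\mathcal J_n}\omega_i^{(n)}(\sigma_i^{(n)})^2}{\|h_n\|^2}\,h_n\right).\qquad\square$$

**[Proposition 5]** ([5, Proposition 9]) In Example 4, let $\lambda_n\in[\varepsilon_1,2-\varepsilon_2]$ for all $n$, where $\varepsilon_1,\varepsilon_2>0$, and let $\Omega:=\bigcap_{n\ge0}\Omega_n$.

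1. One has $\Theta_n(u_n)\to0$. If $\operatorname{ri}_\Pi(\Omega)\ne\emptyset$ for some hyperplane $\Pi$, then $u_n\to\hat u\in\operatorname{Fix}(T)$ and $\Theta_n(\hat u)\to0$.
2. If there is $\tilde u\in\operatorname{int}(\Omega)$ and $\omega_0:=\inf_{n,i}\omega_i^{(n)}>0$, then the limit $\hat u$ exists and lies in the closure of $\liminf_{n\to\infty}\Omega_n$. $\square$

**Proof of Proposition 5.1.**
Conditions 1.a and 2.a of Theorem 2 hold with $N_0=0$. Each $\Theta_n$ is $1$-Lipschitz, so all its subgradients have norm at most $1$. Apply Theorems 2.2 and 2.3. $\square$

**Proof of Proposition 5.2.**
The limit $\hat u\in\operatorname{Fix}(T)$ exists by the first part. The Cauchy–Schwarz inequality gives $L_n^2\le\sum_i\omega_i^{(n)}(\sigma_i^{(n)})^2=L_n\Theta_n(u_n)$, whence
$$\omega_0\max_i\sigma_i^{(n)}\le L_n\le\Theta_n(u_n)\to0.$$
Thus $\max_i\|\hat u-p_i^{(n)}\|\to0$.

Fix $t\in(0,1)$ and use (7) with $p_i^{(n)}$ in place of $p_n$. For all large $n$ and every $i\in\mathcal J_n$, it expresses $x_t\in\operatorname{Fix}(T)$ as a convex combination of $p_i^{(n)}$ and a point of $\Omega$. If $\sigma_i^{(n)}>0$, then $\Omega\subset S_i^{(n)}$, and so $x_t\in S_i^{(n)}$. Hence $\Theta_n(x_t)=0$ for all large $n$, that is, $x_t\in\liminf_{n\to\infty}\Omega_n$. Let $t\to1$. $\square$
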